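# When Is Local Computation Possible? A Dichotomy for Sequential Decision with Uncertainties, Feasibilities, and Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The Plausibility-Feasibility-Utility (PFU) framework expresses sequential decision problems over an arbitrary algebra of uncertainty and utility. Several sets of axioms are known under which variable elimination solves such problems in time exponential only in their constrained induced width. These axioms are merely sufficient. In this article, we determine the exact boundary for all expected utility structures with continuous monotonic operators on real intervals. The criterion is that it should not matter which of two unrelated decision problems is faced first. (1) If a structure has this property, every threshold query is answered by one of five explicit variable elimination schemes. (2) Otherwise, threshold queries are PSPACE-hard, already on forests of constrained induced width 1. The reduction stores information in the dates at which events occur. With probabilities, it needs neither an adversary nor large rewards, and it also yields hardness of approximation. Finally, we show that continuity cannot be dropped.

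## 1. Introduction

A formalism for sequential decision making must specify:

1. how uncertainty is measured, for example by probabilities, possibilities, or ranks;
2. how local utilities are aggregated, for example by a sum, a product, or a minimum;
3. how an uncertain utility is evaluated.

Pralet, Verfaillie, and Schiex (2007) capture these choices in an *expected utility structure*. One of their goals is to obtain generic algorithms, and to find necessary or sufficient conditions for using them. Their variable elimination algorithm exploits the structure of a network only under one of two additional axioms, Ax1 or Ax2. This leaves open which structures make problems of small width easy, by any algorithm.

Earlier work approaches this question from several sides:

- *Sufficient axioms.* Local computation is available for influence diagrams (Jensen, Jensen, & Dittmer, 1994), semirings (Aji & McEliece, 2000), multi-operator queries (Abo Khamis, Ngo, & Rudra, 2016), and partially ordered preferences (Wilson & Marinescu, 2020). These results assume distributive laws.
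- *Limits of dynamic programming.* The special role of additive and multiplicative utilities is classical (Howard & Matheson, 1972; Keeney, 1974). Marthe, Garivier, and Vernade (2023) show that linear and exponential utilities are the only continuous criteria which a Bellman recursion can optimize. Their result concerns probabilities and one type of algorithm.
- *Hardness of particular criteria.* Fargier, Ben Amor, and Guezguez (2011) classify several possibilistic criteria on decision trees. Haase and Kiefer (2015) prove that maximizing the probability of meeting a budget in an acyclic Markov decision process (MDP) is PSPACE-complete, with costs written in binary. Camara (2022), closest in spirit to this article, derives forms of separability from the tractability of probabilistic expected utility maximization.

We answer the question for all continuous structures. The uncertainty calculus, the aggregation of utilities, and the expectation operator are all allowed to vary.

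#### Article Outline

Section 2 gives the definitions and Section 3 states the dichotomy. It is established in three steps: (1) continuous structures are described (Section 4); (2) a generic algorithm and a generic reduction are given (Section 5); (3) one of the two is shown to apply to each structure (Section 6). Section 7 discusses the scope of the result. Notations are listed in Appendix A, and all proofs are in Appendix B.

## 2. Background Notations and Definitions

Definitions 1 and 3 are those of Pralet et al. (2007), restricted to totally ordered scales and to queries without free variables.

**Definition 1.** *(Expected utility structure) Such a structure consists of:*

- *a commutative semiring $(E_p,\oplus_p,\otimes_p)$ with identities $0_p,1_p$, ordered so that $0_p$ is least and both operators are monotonic;*
- *a totally ordered set $E_u$ with a commutative monoid operator $\otimes_u$ of identity $1_u$;*
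- *operators $\oplus_u$, of identity $0_u$, and $\otimes_{pu}:E_p\times E_u\to E_u$, which are monotonic in their utility arguments and make $E_u$ a semimodule on $E_p$.*

We write $pq$ for $p\otimes_p q$, $uv$ for $u\otimes_u v$, $p\cdot u$ for $p\otimes_{pu}u$, and $\oplus$ for both sums. No axiom links $\otimes_u$ to the other operators. Axiom Ax1 requires $E_p=E_u$, $\oplus_p=\oplus_u$, and $\otimes_p=\otimes_u=\otimes_{pu}$. Axiom Ax2 requires $\oplus_u=\otimes_u$.

**Definition 2.** *A structure is* continuous *iff $E_p$ and $E_u$ are nondegenerate real intervals (up to order isomorphism), the five operators are continuous, and $\otimes_u$ is monotonic.*

**Definition 3.** *(Network, query) A* PFU network *has finite domain decision variables and environment variables. They are grouped into components, each of one type, which form a DAG. Each environment component $c$ carries plausibility functions on $c$ and its parents, whose product has $\oplus$-sum $1_p$ over $c$. Each decision component similarly carries boolean feasibility functions, whose conjunction has disjunction true over $c$. The network also contains local utility functions.*

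*A* query *$Q$ orders the variables as $x_1,\dots,x_n$. It gives the operator $op_i=\oplus_u$ to each environment variable, and $op_i=\min$ or $\max$ to each decision variable. A variable must precede its descendants of the other type. The answer is*

$$Ans(Q)=\underset{x_1}{op_1}\cdots\underset{x_n}{op_n}\ \Big(\big(\otimes_p P_j\big)\cdot\big(\otimes_u U_j\big)\Big),$$

*where $P_j$ and $U_j$ are the plausibility and utility functions, and unfeasible assignments are ignored by all operators.*

**Definition 4.** *(Width, cut) Link two variables when they share the scope of a function. For $i=n,\dots,1$, let $K_i$ be the set of earlier neighbors of $x_i$, and link all variables of $K_i$. The* constrained induced width*, or* width*, is $w=\max_i|K_i|$.*

*A* cut *is a nonempty proper subset $W$ of $E_u$ of the form $\{u\ge\theta\}$ or $\{u>\theta\}$. A* threshold query *asks whether $Ans(Q)\in W$.*

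We denote by $m$ the number of functions and by $d\geq 2$ a bound on the domain sizes.

As in the original framework, an operation on degrees has unit cost. The operations used are those of the structure, division of plausibilities, real arithmetic, and monotonic changes of scale determined by the structure and the cut. Our reductions build their networks in ordinary polynomial time. Each network contains a bounded number of distinct degrees. These degrees and the threshold depend only on the size of the input, and are obtained from fixed constants by polynomially many operations. Corollary 1 gives a version in the bit model.

## 3. From an Example to a Generic Criterion

**Definition 5.** *A* lottery operator *is a map $(u_1,\dots,u_k)\mapsto\oplus_j\,p_j\cdot u_j$ with $\oplus_jp_j=1_p$. A* decision tree *is a finite tree with utilities at the leaves and with $\min$, $\max$, or lottery operators at the internal nodes. Its value is denoted $val(T)$.*

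*The tree $TT'$ is obtained by replacing each leaf $u$ of $T$ by a copy of $T'$ in which each leaf $v$ becomes $uv$. A structure is* order-indifferent *iff $val(TT')=val(T'T)$ for all $T,T'$.*

The product of trees is associative. In $TT'$, two unrelated problems are faced in turn and their utilities are aggregated.

**Example.** *Take probabilities, and let the utility of an evening be the minimum of the utilities of a show and of a dinner. The show $T$ is worth $1/2$ or $1$ with equal probabilities. For the dinner $T'$, one chooses between a safe restaurant worth $1/2$ and a risky one, worth $1$ with probability $3/4$ and $0$ otherwise. If the show comes first, the risk is taken only after a good show, and $val(TT')=5/8$. If the dinner comes first, $val(T'T)=9/16$.*

Effects of timing on induced preferences are well known in decision theory (Spence & Zeckhauser, 1972). Our main result is that they are exactly what prevents efficient computation.

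**Theorem 1.** *(Dichotomy) Consider any continuous expected utility structure.*

*(a) If it is order-indifferent, then variable elimination answers every threshold query in $O((n+m)\,d^{w+1})$ operations.*

*(b) Otherwise, threshold queries are PSPACE-hard, even for $w=1$ and $d=4$.*

*Moreover, a structure which is not order-indifferent fails on two trees with at most six leaves each.*

## 4. The Continuous Algebraic Structures

Reversing the order of $E_u$ exchanges min with max and turns cuts into complements of cuts. This does not affect Theorem 1, so we assume that $0_u$ is not the greatest utility. Let

$$J=\{u\in E_u\mid u\oplus u=u\}.$$

### 4.1 The Probabilistic Part

Outside $J$, every continuous structure is probabilistic expected utility, up to a change of scale.

**Proposition 1.** *There is a plausibility $\varepsilon\le1_p$ with $\varepsilon\varepsilon=\varepsilon$ for which the following hold.*

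*(a) We have $p\oplus q=\max(p,q)$ whenever $p\le\varepsilon$. The set $J$ is the interval $\varepsilon\cdot E_u$. If $J\ne\{0_u\}$, then $0_u=\min E_u$, and $u\oplus v=\max(u,v)$ whenever $u\in J$.*

*(b) If $J\neq E_u$, there is a semiring morphism $p\mapsto\hat p$ from $E_p$ onto $\mathbb R^+$ which is zero exactly on $[0_p,\varepsilon]$ and injective elsewhere. There is also a nondecreasing $g:E_u\to\mathbb R$, zero exactly on $J$ and injective elsewhere, such that*

$$g(u\oplus v)=g(u)+g(v),\qquad g(p\cdot u)=\hat p\,g(u).$$

*(c) (Division) If $s=\oplus_jp_j$, there are $q_j$ such that $p_j=q_js$ and $\oplus_jq_j=1_p$.*

### 4.2 The Idempotent Part

A cut *splits* $J$ iff both the cut and its complement meet $J$. Such a cut $W$ is *ordinal* iff every $p\le1_p$ either maps $W$ into $W$ or maps all of $E_u$ outside $W$. At the other cuts which split $J$, plausibilities behave as additive costs.

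**Proposition 2.** *Assume $J\ne\{0_u\}$. There is a family of intervals $Z\subseteq J$, called* zones*, with the following properties.*

*(a) A zone $Z$ does not contain its lower endpoint $a$. It has a greatest element unless it equals $\{u>a\}$. It carries a map $f:E_u\to[-\infty,\infty)$ which equals $-\infty$ on $[0_u,a]$, is finite, continuous, and strictly increasing on $Z$, and equals $f(\max Z)$ above $Z$.*

*(b) Let $b=\inf f(Z)$. Write $[x]=x$ if $x>b$, and $[x]=-\infty$ otherwise. There is a map $\kappa:[0_p,1_p]\to[0,\infty]$ such that*

$$f(u\oplus v)=\max(f(u),f(v)),\qquad f(p\cdot u)=[f(u)-\kappa(p)].$$

*Every lottery operator has a weight with $\kappa=0$. For every $s>0$, there is a weight $\pi(s)\le\varepsilon$ with $f(\pi(s)\cdot u)=[f(u)-s]$ for all $u$.*

*(c) Every cut which splits $J$ is ordinal, or is a union of level sets of the map $f$ of some zone.*

## 5. A Generic Algorithm and a Generic Reduction

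### 5.1 Variable Elimination in a Distributive Model

The local functions of a network need not be normalized individually. This can be repaired without increasing the width.

**Proposition 3.** *In $O((n+m)d^{w+1})$ operations, one can associate an operator with each $x_i$ and each assignment of $K_i$, in such a way that $Ans(Q)$ is obtained by applying these operators to $\otimes_uU_j$, from $x_n$ to $x_1$. The operator is a lottery operator for an environment variable. For a decision variable, it is $op_i$ over a nonempty set of values.*

Distributivity is needed only at the threshold considered, and possibly in another algebra.

**Definition 6.** *A* distributive model *of a cut $W$ consists of a commutative monoid $(M,\boxtimes)$, a map $h:E_u\to M$, a set $W^M\subseteq M$, and an operator $L^M$ on $M$ for each min, max, or lottery operator $L$, such that:*

1. *$y\boxtimes L^M(y_1,\dots,y_k)=L^M(y\boxtimes y_1,\dots,y\boxtimes y_k)$;*
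2. *a tree whose leaves are written as products $u_1\cdots u_k$ has its value in $W$ iff the same tree, with leaves $h(u_1)\boxtimes\dots\boxtimes h(u_k)$ and operators $L^M$, has its value in $W^M$.*

**Proposition 4.** *If $W$ has a distributive model, then variable elimination decides $Ans(Q)\in W$ in $O((n+m)d^{w+1})$ operations. If every cut has one, the structure is order-indifferent.*

### 5.2 Storing Information in Dates

**Definition 7.** *For $N\ge0$, an* $N$-witness *is a pair of trees $(Y,S)$, each with at most six leaves and with two or three branches per node, such that*

$$val(Y^{N+1}SY^{N})\neq val(Y^{N}SY^{N+1}).$$

Thus $S$ detects whether one copy of $Y$ occurs before or after it, even among $2N$ other copies. One part of a network can then store a bit in the date of its copy of $Y$. Another part, not connected to the first, can read this bit by playing $S$ at the right moment.

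**Proposition 5.** *A structure with a witness is not order-indifferent. Given a quantified boolean formula with $r$ variables and a $(2r-1)$-witness whose two values are $v_0<v_1$, one can build in polynomial time a query with $w=1$ and $d=4$. Its answer is $v_1$ if the formula is true, and $v_0$ otherwise.*

Independent components are known to cause hardness in sums of games (Morris, 1981) and restless bandits (Papadimitriou & Tsitsiklis, 1999). In those problems, the components compete for moves. Here the schedule is fixed, and components interact only through $\otimes_u$.

## 6. The Classification

### 6.1 Laws or Witnesses

**Theorem 2.** *Assume $J\ne E_u$ and let $\bar g=g-g(1_u)$. Either there is a real $\nu$ such that*

$$\bar g(uv)=\bar g(u)+\bar g(v)+\nu\,\bar g(u)\bar g(v)\quad\text{and}\quad1+\nu\bar g(u)\ge0\qquad\text{for all }u,v,\tag{1}$$

*or there is an $N$-witness without min nodes for every $N$.*

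**Theorem 3.** *Let $Z$ be a zone. Either there are $h:E_u\to[-\infty,\infty)$, a real $\beta$, and an operator $x\boxtimes y$ among $x+y$, $\max(x,y)$, and $\max(x,y,x+y)$ such that*

$$f(u_1\cdots u_k)=\big[\beta+\big(h(u_1)\boxtimes\dots\boxtimes h(u_k)\big)\big]\qquad\text{for all }u_1,\dots,u_k,\tag{2}$$

*or there is an $N$-witness for every $N$.*

These laws give the five schemes of Table 1. A single structure may need different schemes at different thresholds.

| Type of cut | $x\boxtimes y$ | Lottery operator in the model |
|---|---|---|
| does not split $J$ | $x+y+\nu xy$ | $\sum_j\hat p_j\,y_j$ |
| ordinal | $x\otimes_uy$ | $\max\{y_j\mid p_j\cdot W\subseteq W\}$ |
| zone | $x+y$ | $\max_j(y_j-\kappa(p_j))$ |
| zone | $\max(x,y)$ | $\max_j(y_j-\kappa(p_j))$ |
| zone | $\max(x,y,x+y)$ | $\max_j(y_j-\kappa(p_j))$ |

Table 1: The distributive models. In each of them, min and max keep their usual meaning.

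### 6.2 Back to Existing Frameworks

- With probabilistic expected utility, Equation 1 says that $\bar g$ is additive or $1+\nu\bar g$ is multiplicative. This is Keeney's (1974) form. Up to an affine change of scale, possibly decreasing, one of Ax1 and Ax2 is therefore necessary.
- With optimistic or pessimistic possibilistic utility (Dubois & Prade, 1995), all cuts are ordinal, so every monotonic aggregation is tractable. The scheme is the familiar level-cut technique.
- With product-based possibilities on $[0,1]$, where $\oplus=\max$ and $\otimes_{pu}=\times$, the only zone is $(0,1]$ and $f=\log$. Among continuous t-norms $\otimes_u$, only the product is tractable.

The probabilistic case can be stated for ordinary influence diagrams, with one decision maker, no forgetting, and rational probabilities.

**Corollary 1.** *Let $U:\mathbb Z\to\mathbb Q$ be nondecreasing and computable in polynomial time from a unary argument. Assume that $U$ is neither of the form $A+Bx$ nor of the form $A+B\rho^x$. Then there is a finite set $R\subset\mathbb Z$ such that the following hold for influence diagrams of width at most 2 with local rewards in $R$.*

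*(a) Deciding whether the maximal expectation of $U(\text{total reward})$ is at least a given rational is PSPACE-complete.*

*(b) If $|U|$ grows at most exponentially, approximating this maximum within an additive error $c/n$ is PSPACE-hard, for some constant $c>0$.*

*Both statements also hold for the expected minimum of local utilities in $\{0,1/2,1\}$.*

For an explicit acyclic MDP with rewards in $R$, the same problem is polynomial, since the accumulated reward can be added to the state. Corollary 1 shows that no such method exists for diagrams of bounded width, unless P = PSPACE.

## 7. Gains and Costs

**A complete list of algorithms** On continuous scales, a new axiom cannot give tractability at bounded width beyond Table 1 without solving a PSPACE-hard problem. To establish hardness for a proposed criterion, one small computation, such as the example of Section 3, is enough.

**Limits of the result** Partially ordered utilities and discontinuous operators are not covered. The witnesses for zones use both min and max decisions. For discrete scales, the criterion itself must change.

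**Proposition 6.** *There is a structure with five utility degrees and a monotonic $\otimes_u$ which is not order-indifferent, but whose queries are answered in polynomial time for every fixed width.*

## 8. Conclusion

We have classified all continuous expected utility structures by the complexity of their queries at bounded width. If the order of two unrelated problems never matters, a distributive law holds at every threshold and variable elimination applies. If it matters even once, dates can serve as a memory and forests are PSPACE-hard. The classification of finite structures remains open.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $uv$, $p\cdot u$ | $u\otimes_uv$, $p\otimes_{pu}u$ |
| $TT'$ | Tree $T$ followed by tree $T'$ |
| $J$ | Utilities which are idempotent for $\oplus_u$ |
| $\hat p$, $g$ | Scales of the probabilistic part |
| $Z$, $a$, $b$ | A zone, its lower endpoint, and $\inf f(Z)$ |
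| $f$, $\kappa$, $\pi$ | Utility scale, cost of a weight, and weight of a cost, in a zone |
| $[x]$ | $x$ if $x>b$, and $-\infty$ otherwise |

Table 2: Notation.

## Appendix B. Proofs

We use the following classical result (Mostert & Shields, 1957; see Klement, Mesiar, & Pap, 2000, Chapter 5).

**Ordinal sum theorem.** *Let $*$ be a continuous monotonic commutative monoid operator on a compact interval, whose identity is an endpoint. Its idempotents form a closed set containing both endpoints. Call the components of the complement* blocks*.*

1. *If an idempotent lies weakly between $x$ and $y$, then $x*y$ is whichever of $x,y$ is farther from the identity.*
2. *For each block, there is a continuous monotonic map $\gamma$ on $[0,\infty)$ with $\gamma(s+t)=\gamma(s)*\gamma(t)$. It starts at the endpoint of the block nearer to the identity, tends to the other endpoint, and is strictly monotonic until it reaches it.*

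The theorem also applies when the endpoint opposite to the identity is missing, since it can be adjoined as an absorbing element. For a block adjacent to that missing endpoint, $\gamma$ is injective. We write IVT for the intermediate value theorem.

### Proof of Proposition 1

*Plausibilities.* If $1_p\oplus1_p=1_p$, then $\oplus_p$ is idempotent, hence equal to max, and we take $\varepsilon=1_p$.

Otherwise, the $\oplus$-idempotents form a closed set which is stable under multiplication by $E_p$. By the IVT, it is an interval $[0_p,\varepsilon]$ with $\varepsilon<1_p$. A greatest element of $E_p$ would be idempotent, so there is none. Thus $\{p>\varepsilon\}$ is one block with an injective $\gamma$. Define $\hat p=\gamma^{-1}(p)$ on this block, scaled so that $\hat1_p=1$, and $\hat p=0$ elsewhere. This map is additive.

By Cauchy's equation, every continuous additive map $E_p\to\mathbb R$ is a multiple of $p\mapsto\hat p$. Applying this to $p\mapsto\widehat{pq}$ gives $\widehat{pq}=\hat p\hat q$. Hence $pp>\varepsilon$ for $p>\varepsilon$, and $\varepsilon\varepsilon=\varepsilon$ by continuity.

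*(a)* The claim on $\oplus_p$ follows from the ordinal sum theorem. Each $\varepsilon\cdot u$ is in $J$, since $\varepsilon\oplus\varepsilon=\varepsilon$. Conversely, let $u\in J$ and assume $\varepsilon<1_p$. If $\hat q=1/k$, then $u$ is the sum of $k$ copies of $q\cdot u$, and this sum is $q\cdot u$. Letting $k$ grow gives $u=\varepsilon\cdot u$. So $J=\varepsilon\cdot E_u$, which is an interval containing $0_u$.

Given $u<0_u<v$, there are $u'\in[u,0_u)$ and $v'\in(0_u,v]$ with $u'\oplus v'=0_u$. Indeed, apply the IVT in the second argument if $u\oplus v\ge0_u$, and in the first argument otherwise. An idempotent which has an inverse equals $0_u$. Hence $J=\{0_u\}$ whenever $0_u$ is interior to $E_u$. If $J\neq\{0_u\}$, then $0_u$ is least, and the ordinal sum theorem gives the last claim.

*(b)* Here $\varepsilon<1_p$. As above, the utilities greater than $\max J$ form one block with an injective $\gamma$. Let $g=\gamma^{-1}$ there and $g=0$ on $J$. For $u\ge0_u$, the map $p\mapsto g(p\cdot u)$ is continuous and additive, so it equals $\hat p\,g(u)$.

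If $0_u$ is interior, define $g$ similarly below $0_u$, with negative values. Scale it so that $g(u')=-g(v')$ for one pair $u'\oplus v'=0_u$ as above. Then $p\cdot u'$ and $p\cdot v'$ are inverse to each other for all $p$. So any two utilities with opposite images are inverse, and $g$ is additive on $E_u$.

*(c)* If $s\oplus s\ne s$, then $s>\varepsilon$ is invertible, and we take $q_j=p_js^{-1}$. Otherwise $s=\max_jp_j$ and $\varepsilon s=s$. Take $q_j=1_p$ for one largest $p_j$, and find the other $q_j$ in $[0_p,\varepsilon]$ by the IVT. □

### Proof of Proposition 2

If $p\le q$, the IVT gives $q=p\oplus p'$ for some $p'$. As $0_u$ is least, $p\cdot u$ is therefore nondecreasing in $p$. In particular, $p\cdot u\le u$ for $p\le1_p$. If moreover $pp=p$, then $u\mapsto p\cdot u$ is a monotonic retraction onto an initial interval which is closed in $E_u$. It sends every utility above this interval to the maximum of the interval.

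Let $(\alpha,\iota)$ be a block of $([0_p,1_p],\otimes_p)$ with $\iota\le\varepsilon$. Let $\pi$ be its parametrization, which decreases from $\iota$ to $\alpha$. We call $Z=(\iota\cdot E_u)\setminus(\alpha\cdot E_u)$ a zone when it is nonempty. Then $Z\subseteq J$ and $\alpha\cdot E_u=[0_u,a]$.

*(a)* For $z\in Z$, the map $s\mapsto\pi(s)\cdot z$ is continuous, starts at $z$, and tends to $a$. It is strictly decreasing while above $a$, because $\pi(s)\cdot v=v$ with $s>0$ implies $\alpha\cdot v=v$ by iteration. So for $z'\le z$ in $Z$, there is a unique $s$ with $z'=\pi(s)\cdot z$. These numbers add along chains. They thus define a continuous increasing $f$ on $Z$ with $f(z)-f(z')=s$, which we extend as stated.

*(b)* By construction, $f(\pi(s)\cdot u)=[f(u)-s]$. Put $\kappa=0$ on $[\iota,1_p]$, $\kappa=\pi^{-1}$ on $(\alpha,\iota)$, and $\kappa=\infty$ on $[0_p,\alpha]$. The formula for $f(p\cdot u)$ follows from monotonicity in $p$.

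The formula for $f(u\oplus v)$ follows from Proposition 1(a) if $u$ or $v$ is in $J$. Otherwise, $u$, $v$, and $u\oplus v$ are all above $Z$. Finally, weights which are all less than $\iota$ sum to their maximum, so they cannot sum to $1_p$.

*(c)* Let $W$ split $J$ and not be ordinal. There are $p\le 1_p$, $v\in W$, and $u$ such that $p\cdot v\notin W$ and $p\cdot u\in W$. Since $\varepsilon\cdot v$ is $v$ or $\max J$, it is in $W$, so $p<\varepsilon$. If $pp=p$, then $p\cdot v<v$ would give $p\cdot v=\max(p\cdot E_u)\ge p\cdot u$, a contradiction.

So $p$ lies in a block $(\alpha,\iota)$ with $\iota\le\varepsilon$. From $\alpha\cdot v\le p\cdot v<v$, we get $a=\alpha\cdot v\notin W$. Also, $p\cdot u\in W\cap Z$. The only level sets of $f$ which may have several elements are $[0_u,a]$, which is outside $W$, and $\{u\ge\max Z\}$, which is inside $W$. □

### Proof of Proposition 3

We process $x_n,\dots,x_1$ and maintain a set $\Phi$ of plausibility functions, initially those of the network. Before $x_i$ is processed, two properties hold:

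- The scopes in $\Phi$ are cliques of the graph of Definition 4, contained in $\{x_1,\dots,x_i\}$.
- The global plausibility is the product of $\Phi$ and of functions $\psi_j(x_j,K_j)$ with $\oplus_{x_j}\psi_j=1_p$, one for each environment variable $x_j$ with $j>i$.

The product of $\Phi$ is therefore the sum of the global plausibility over the environment variables after $x_i$.

If $x_i$ is an environment variable, multiply the functions of $\Phi$ which involve it. Replace them by the sum of their product over $x_i$, and obtain $\psi_i$ by Proposition 1(c).

If $x_i$ is a decision variable, all environment components descending from it come later. Summing them out in reverse topological order removes, by normalization, every original plausibility function involving $x_i$. So the product of $\Phi$ does not depend on $x_i$, and we fix $x_i$ to one value throughout $\Phi$.

At the end, the product of $\Phi$ is $1_p$, and the global plausibility is $\otimes_p\psi_j$. The same argument, with the two types exchanged, writes the global feasibility as a conjunction of functions $\chi_j(x_j,K_j)$. There is one for each decision variable, and it always allows some value.

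Hence a partial assignment has a feasible extension iff it satisfies the $\chi_j$ met so far. Finally, $u\mapsto p\cdot u$ commutes with min, max, and $\oplus$. So each $\psi_j$ can be moved left to the operator of $x_j$, where it defines a lottery operator. All tables have at most $d^{w+1}$ entries, which gives the bound. □

### Proof of Proposition 4

Apply Proposition 3 and map the local utilities by $h$. For $i=n,\dots,1$, combine with $\boxtimes$ the functions involving $x_i$. Eliminate $x_i$ with the operator $L^M$ selected by the assignment of $K_i$, which gives a function of $K_i$. By item 1 of Definition 6, this computes the value of the query in $M$. By item 2, it decides the threshold query.

By item 1, the value of $TT'$ in $M$ is the $\boxtimes$-product of the values of $T$ and $T'$. The same holds for $T'T$. So $val(TT')$ and $val(T'T)$ belong to the same cuts, and are equal. □

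### Proof of Proposition 5

The trees $T=Y$ and $T'=Y^NSY^N$ contradict order-indifference.

*Scheduled forests.* Consider a sequence of nodes, each with an operator and at most three branches. Each branch carries a utility, equal to $1_u$ by default. Each node is a root, or is attached to a branch of an earlier node. Several nodes may be attached to the same branch. A node is *active* if it is a root or if its branch has been taken. Active nodes are played in order, and the utilities of the branches taken are combined.

This is a PFU query. Each node becomes a variable, forming its own component, whose values are its branches and a value *idle*. One function links it to its parent. This function forces *idle* if the node is not active. Otherwise, it allows exactly the branches of a decision node, or gives the weights of a lottery node. A unary function gives the utilities, with $1_u$ for *idle*. Each variable has at most one earlier neighbor, so $w=1$.

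*Construction.* Let the formula be in prenex conjunctive normal form, with literals $\ell_1,\dots,\ell_{2r}$, and let $N=2r-1$. There are three phases.

1. Each boolean variable is a root with two branches, in quantifier order. It is a max node if it is existential, and a min node otherwise.
2. A binary tree of min nodes selects a clause. A binary tree of max nodes then selects a literal of this clause.
3. There are $2r$ rounds, each with an early, a middle, and a late period.

For each literal $\ell_i$, attach a copy of $Y$ to each of the two branches of its variable. Schedule one copy in the early period of round $i$, and the other in its late period. The copy on the branch making $\ell_i$ true is the early one iff $val(Y^{N+1}SY^N)=v_1$.

To each branch of phase 2 which selects $\ell_i$, attach $N+1-i$ copies of $Y$, one copy of $S$, and $i-1$ further copies of $Y$. Schedule them one after the other, in this order, in the middle period of round $i$.

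*Correctness.* Fix the moves of phases 1 and 2, and let $\ell_i$ be the literal selected. Each other round contains exactly one active copy of $Y$. Leaving aside the copy belonging to $\ell_i$, there are $(i-1)+(N+1-i)=N$ active copies before $S$, and $(i-1)+(2r-i)=N$ after it.

Phase 3 is thus $Y^{N+1}SY^N$ or $Y^NSY^{N+1}$. Its value is $v_1$ if $\ell_i$ is true, and $v_0$ otherwise. The first two phases then evaluate the formula. □

### Proof of Theorem 2

By Proposition 1(b), $\bar g(val(T))$ is computed from the images of the leaves by ordinary expectations. The function $\bar g$ is not constant.

Suppose that for each $c$ there is a real $\mu(c)$ with $\bar g(cu)=\bar g(c)+\mu(c)\bar g(u)$ for all $u$. Commutativity gives $(\mu(c)-1)\bar g(u)=(\mu(u)-1)\bar g(c)$. Hence $\mu=1+\nu\bar g$ for some $\nu$. Monotonicity gives $\mu\ge0$, and Equation 1 holds.

Otherwise, for some $c$, the functions $\bar g(\cdot)$ and $\bar g(c\,\cdot)-\bar g(c)$ are linearly independent. They are then independent on two points $u,v$. So there are arbitrarily small rationals $x,y$ with

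$$x\bar g(u)+y\bar g(v)<0<x\big(\bar g(cu)-\bar g(c)\big)+y\big(\bar g(cv)-\bar g(c)\big).$$

Let $B$ be the uniform lottery on $(1_u,u,v)$. Let $A$ have the same outcomes, with probabilities $(\frac13-x-y,\frac13+x,\frac13+y)$. Put

$$D_i=\mathbb E\,\bar g(c^iA)-\mathbb E\,\bar g(c^iB).$$

Then $D_0<0<D_1$. Let $\sigma=\min(-D_0,D_1)$.

Take $S=\max(A,B)$. Let $Y$ give $c$ with probability $\eta$, and $1_u$ otherwise. Let $X$ be binomial with parameters $(N,\eta)$, and put $\tilde D_i=\mathbb E\,D_{i+X}$.

The payoff of always choosing $B$ is the same in the two trees of Definition 7. The decision adds the positive part of the conditional expected advantage of $A$. So the value of the first tree minus that of the second, on the scale $\bar g$, is

$$\mathbb E\Big((1-\eta)\tilde D_X^++\eta\tilde D_{X+1}^+-\big((1-\eta)\tilde D_X+\eta\tilde D_{X+1}\big)^+\Big).\tag{3}$$

The quantity inside this expectation is nonnegative, by convexity.

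Let $H=\max_{i\le N+1}|D_i|$ and $\eta=\sigma/(4(N+1)H)$. For $i=0,1$, we have $|\tilde D_i-D_i|\le2HN\eta\le\sigma/2$. On the event $X=0$, the quantity inside Equation 3 therefore equals

$$\min\big(\eta\tilde D_1,\ (1-\eta)|\tilde D_0|\big)\ge\eta\sigma/2.$$

This event has probability at least $3/4$. The difference is thus at least $3\eta\sigma/8$, and $(Y,S)$ is a witness. Both values are binomial sums, computed in polynomially many operations. □

### Proof of Theorem 3

View a tree $T$ as a game between a maximizer and a minimizer. At a lottery node, the maximizer chooses a branch and pays the cost of its weight. The payoff is $f$ of the leaf, minus all costs paid. If $pay(T)$ is the value of this game, Proposition 2(b) gives, by induction,

$$f(val(T))=[pay(T)].\tag{4}$$

For costs $s,s'$ with $\min(s,s')=0$, let $\langle u{:}s,\ v{:}s'\rangle$ be the lottery offering $u$ at cost $s$ or $v$ at cost $s'$. It uses the weight $1_p$ for cost $0$ and the weight $\pi(s)$ for a cost $s>0$. When both costs are $0$, we use a max node instead. Throughout the proof, $j+k=2N+1$ and $\delta=\Delta/(2N+1)$, where $\Delta>0$ does not depend on $N$.

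**Case 1: $1_u>0_u$.**

We first describe $\otimes_u$. The element $0_u$ is idempotent, since $0_u0_u\le0_u1_u=0_u$. So $u\mapsto0_uu$ is a retraction onto an initial interval. This interval contains no $y\in(0_u,1_u]$, as we would have $y=0_uy\le0_u$. Hence $0_u$ is absorbing. The lottery $(u{:}s)=\langle u{:}s,\ 0_u{:}0\rangle$ therefore forces the maximizer to take $u$ and pay $s$.

No $e>1_u$ is idempotent, because the retraction $u\mapsto eu$ would then fix $1_u$. So if there are utilities above $1_u$, they form one block with an injective $\gamma$. Each of them is invertible, by the IVT on $[0_u,1_u]$. Thus $\gamma$ extends to an increasing morphism on $\mathbb R$.

The image of this morphism is an interval: if $\gamma(-t)\le z\le1_u$, then $z\gamma(t)\ge1_u$, so $z$ is in the image. Its lower endpoint is idempotent, by continuity. We treat this image as a single block. Note that if $e<1_u$ is idempotent and $x\le e\le u$, then $xu=x$. For $u>1_u$, this follows from $xu^{-1}=x$.

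*Case 1a: an idempotent $e<1_u$ lies in the interior of $Z$.* Choose $\Delta$ with $2\Delta\le f(1_u)-f(e)$ and $f(e)-\Delta>b$. Let

$$Y=\max\big(e,(1_u{:}\delta)\big),\qquad S=\min\big(e,(1_u{:}\Delta)\big).$$

We claim that $pay(Y^jSY^k)=f(e)-j\delta$, so that $(Y,S)$ is a witness.

For the lower bound, the maximizer pays in the first $j$ copies. If the minimizer chooses $e$, the maximizer then always chooses $e$ and obtains $f(e)-j\delta$. Otherwise, the maximizer keeps paying and obtains $f(1_u)-2\Delta\ge f(e)$.

For the upper bound, if the maximizer has paid $j$ times, the minimizer chooses $e$. Otherwise $e$ has already been taken, and the minimizer charges $\Delta\ge j\delta$.

*Case 1b: the interior of $Z$ lies in one block $B$.* Parametrize $B$ by a nondecreasing morphism $\gamma$ on $(-\infty,0]$ or on $\mathbb R$. Let $\tau=\gamma^{-1}$ on $B$, $\tau=0$ above $B$, and $\tau=-\infty$ below $B$. Put $\varphi=f\circ\gamma$ and $\varphi(-\infty)=-\infty$. The map $f$ is $-\infty$ below $B$ and constant above $B$. The absorption rule above therefore gives

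$$f(u_1\cdots u_l)=\varphi\big(\tau(u_1)+\dots+\tau(u_l)\big).$$

Let $I$ be the interval on which $\varphi$ is finite. Suppose that $\varphi(t)=\beta+\lambda t$ on $I$. Then $\lambda>0$ and $b=\beta+\lambda\inf I$. So Equation 2 holds with $h=\lambda\tau$ and $\boxtimes=+$.

Otherwise, $\varphi$ is not affine on some compact interval $I'\subseteq I$. Its chord on $I'$ has a slope $\lambda_0>0$. Assume first that $\varphi$ exceeds the chord somewhere. For $\lambda$ near $\lambda_0$, all maximizers of $\varphi(t)-\lambda t$ on $I'$ are interior. The maximum is a convex function of $\lambda$, and the maximizer is unique wherever this function is differentiable. Fix such a $\lambda>0$, with maximizer $t^*$, and let

$$Y=\max\big(\gamma(-\delta),\,(1_u{:}\lambda\delta)\big),$$

$$S=\min\Big(\gamma(t^*),\,\big(\gamma(t^*+(N+1)\delta):\lambda(N+1)\delta\big)\Big).$$

In $S$, the minimizer chooses a shift $x\in\{0,N+1\}$. Let $y$ be the number of copies of $Y$ in which $\gamma(-\delta)$ is chosen, and let $t=t^*+(x-y)\delta$. The payoff is

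$$\varphi(t)-\lambda(t-t^*)-\lambda\Delta.$$

For $\Delta$ small enough, all these $t$ are in $I'$ and all payoffs exceed $b$. The payoff equals $\varphi(t^*)-\lambda\Delta$ if $y=x$, and is smaller otherwise.

In $Y^NSY^{N+1}$, the maximizer can wait for $x$ and then match it. In $Y^{N+1}SY^N$, this is impossible. If $\gamma(-\delta)$ was chosen before $S$, the minimizer takes $x=0$. Otherwise, the minimizer takes $x=N+1$. So $(Y,S)$ is a witness.

If $\varphi$ never exceeds the chord, it lies below the chord somewhere. We then use a unique minimizer $t^*$ and exchange min and max in $Y$ and $S$.

**Case 2: $1_u=0_u$.**

The ordinal sum theorem applies to $(E_u,\otimes_u)$. If no block meets $Z$, all elements of $Z$ are idempotent, and so is $a$. Then $f(uv)=\max(f(u),f(v))$, and Equation 2 holds with $h=f$, $\beta=0$, and $\boxtimes=\max$.

Otherwise, let $B$ be a block meeting $Z$, with parametrization $\gamma$ and lower endpoint $e=\gamma(0)$. Put $\varphi=f\circ\gamma$. Let $I$ be the open interval of those $t$ for which $\gamma(t)$ is in $B$ and interior to $Z$. The function $\varphi$ is strictly increasing on $I$. It is finite, continuous, and nondecreasing for all $t>\inf I$.

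*Case 2a: for some such block and some $s>0$, the increment $\varphi(t+s)-\varphi(t)$ is not constant on $I$.* Choose $t_1,t_2\in I$ and $c>0$ with

$$\varphi(t_1+s)-\varphi(t_1)<c<\varphi(t_2+s)-\varphi(t_2).$$

Then choose costs $\rho_1,\rho_2\ge0$, one of which is zero, with

$$\varphi(t_2)-\rho_2<\varphi(t_1)-\rho_1<\varphi(t_2+s)-c-\rho_2.$$

By continuity, there is a $\Delta>0$ such that $t_1+\Delta\in I$ and

- (i) $\varphi(t_1+s+\Delta)-c<\varphi(t_1)$;
- (ii) $\varphi(t_2+\Delta)-\rho_2<\varphi(t_1)-\rho_1$;
- (iii) $\varphi(t_1+\Delta)-\rho_1<\varphi(t_2+s)-c-\rho_2$.

Let

$$Y=\min\big(\gamma(\delta),\ \langle\gamma(s){:}c,\ 1_u{:}0\rangle\big),\qquad S=\langle\gamma(t_1){:}\rho_1,\ \gamma(t_2){:}\rho_2\rangle.$$

In $Y$, the minimizer either gives $\gamma(\delta)$ or offers $\gamma(s)$ at the price $c$. We claim that

$$pay(Y^jSY^k)=\varphi(t_1+j\delta)-\rho_1.$$

For the lower bound, suppose that an offer is made before $S$. The maximizer accepts the first offer, chooses $t_2$, and declines all other offers. This is enough by (iii). If no offer is made before $S$, the maximizer chooses $t_1$ and declines all offers.

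For the upper bound, the minimizer gives $\gamma(\delta)$ in the first $j$ copies. If $t_2$ is chosen, the minimizer continues in this way, and (ii) applies. If $t_1$ is chosen, the minimizer makes offers until one is accepted, and gives $\gamma(\delta)$ afterwards. If none is accepted, the payoff is the claimed one. If one is accepted, (i) applies.

The claimed value is strictly increasing in $j$. It exceeds $b$, because one of $\rho_1,\rho_2$ is zero. So $(Y,S)$ is a witness.

*Case 2b: all these increments are constant.* Write $\varphi(t+s)-\varphi(t)=\mu(s)$ for $t\in I$. Comparing $t$ and $t+s'$ in $I$ gives $\mu(s+s')=\mu(s)+\mu(s')$ for all $s\geq 0$ and all small $s'\geq 0$. Hence $\mu(s)=\lambda s$ with $\lambda>0$, and $\varphi(t)=\beta+\lambda t$ for all $t>\inf I$.

Thus $f$ is unbounded on $B$, and no utility lies above $B$. In particular, $\gamma$ is injective, and $B$ is the only block meeting $Z$.

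Let $h(\gamma(t))=\lambda t$ and $x\boxtimes y=\max(x,y,x+y)$. This operator is $+$ on nonnegative arguments and max otherwise. For $u<e$, define $h$ as follows.

- If $e\in Z$, then $\beta=f(e)$, and we put $h(u)=f(u)-\beta<0$. The elements of $Z$ below $e$ are idempotent, so $h(uv)=h(u)\boxtimes h(v)$ for all $u,v$.
- If $e\le a$, we put $h(u)=-\infty$. Such factors are absorbed by any factor $\ge e$, and a product of such factors alone is at most $a$. Moreover, $b=\beta+\lambda\inf I$.

In both situations, Equation 2 holds. □

### Proof of Theorem 1

Suppose that Theorem 2, or Theorem 3 for some zone, provides witnesses. By Proposition 5, the structure is not order-indifferent, and the $0$-witness gives a failure on two trees with at most six leaves.

Evaluating quantified boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Proposition 5 reduces this problem both to $Ans(Q)\ge v_1$ and to $Ans(Q)>v_0$. In each construction above, the degrees and at least one of $v_0,v_1$ are given explicitly. So threshold queries are PSPACE-hard for $w=1$ and $d=4$.

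Otherwise, Equation 1 holds if $J\ne E_u$, and Equation 2 holds for every zone. We check that Table 1 gives a model of every cut $W$. In each row $\boxtimes$ is monotonic, so it distributes over min and max.

- *$W$ does not split $J$.* Then $J\ne E_u$, and $W$ is a union of level sets of $\bar g$. Take $h=\bar g$ and $M=\{x\in\mathbb R\mid1+\nu x\ge0\}$. The operator $\boxtimes$ is affine in each argument, so it distributes over expectations. Item 2 of Definition 6 follows from Equation 1 and Proposition 1(b).
- *$W$ is ordinal.* Take $M=E_u$, $W^M=W$, and $h$ the identity. The complement of $W$ lies in $J$, so $u\oplus v\in W$ iff $u\in W$ or $v\in W$. Also, for $p\le 1_p$, we have $p\cdot u\in W$ iff $p\cdot W\subseteq W$ and $u\in W$. Every lottery operator has such a weight $p$, because it maps $(u,\dots,u)$ to $u$. Its image in the model is thus a maximum over a nonempty set of arguments, and item 2 follows by induction.
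- *$W$ comes from a zone.* Take $M=[-\infty,\infty)$. Each of the three operators makes $M$ a commutative monoid; the third computes the largest sum of a nonempty subfamily. Each distributes over $\max_j(y_j-\kappa(p_j))$, because some $\kappa(p_j)$ is zero. Item 2 follows from Equations 2 and 4, since $[\cdot]$ commutes with min and max and $[[x]-s]=[x-s]$ for $s\ge0$.

By Proposition 2(c), these cases are exhaustive. Proposition 4 then gives both order-indifference and the algorithm. □

### Proof of Corollary 1

The constructions of Theorem 2 and Proposition 5 use only a commutative monoid of rewards and a real function of the total reward. We apply them to $(\mathbb Z,+)$ and $\bar g=U-U(0)$. Equation 1 would make $U$ affine or exponential. It also fails for min on $\{0,1/2,1\}$, by the example of Section 3. So we obtain witnesses with a fixed finite set of rewards, whose probabilities and values are rationals computable in polynomial time.

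In Proposition 5, replace the universal variables by fair coins, and select the clause uniformly at random. The answer becomes $v_0+(v_1-v_0)\omega$, where $\omega$ is the maximal expected fraction of satisfied clauses. We have $\omega=1$ iff the quantified formula is true.

To remove the feasibility functions, replace each decision node by an unconstrained decision followed by a deterministic chance variable. The latter copies the decision if the node is active, and is *idle* otherwise. The width is then at most 2. Depth-first evaluation uses polynomial space, which completes (a).

For (b), there is a constant $C\ge1$ with $|D_i|\le C^{i+1}$. For $i=0,1$, this gives

$$|\tilde D_i-D_i|\le\sum_{s\ge1}\binom Ns\eta^s\,2C^{s+2}=2C^2\big((1+C\eta)^N-1\big).$$

We can therefore take $\eta=c_0/(N+1)$ for a small constant $c_0$, and then $v_1-v_0=\Omega(1/N)$.

For formulas with existential and uniformly random variables, approximating $\omega$ within some constant factor is PSPACE-hard (Condon, Feigenbaum, Lund, & Shor, 1997). As $\omega\ge1/2$ and $n\ge N$, an additive approximation of the answer within $c/n$ provides such an approximation when $c$ is small enough. □

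### Proof of Proposition 6

Take the ranks $(\mathbb N\cup\{\infty\},\min,+)$ as plausibilities. Let $E_u=\{0,\dots,4\}$, $\oplus_u=\max$, and $p\cdot u=\max(u-p,0)$. Let $1_u=4$, and $uv=0$ whenever $u,v<4$.

Let $X$ be the lottery giving $4$ with rank $2$ and $0$ with rank $0$. For $T=\max(X,3)$ and $T'=\min(X,3)$, we get $val(TT')=0$ and $val(T'T)=1$.

Ranks can be divided by subtraction, so Proposition 3 applies. A query becomes a game in which the maximizer also plays the lotteries and pays their ranks. Make each $x_i$ a child of the latest variable of $K_i$, and attach each utility function to its latest variable. At any time, the unassigned variables form independent subproblems. Each is given by a root $x_i$ and an assignment of $K_i$, so there are at most $nd^w$ possible subproblems.

Call a positive rank, or a local utility below $4$, a *loss*. Call a subproblem *safe* if the maximizer can avoid all losses in it. Safety is computed from the leaves upwards. A safe subproblem can be deleted without changing the value, since it can never increase the payoff and the maximizer can make it neutral.

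In each unsafe subproblem, the minimizer can force a loss, and four losses give the value $0$. It therefore suffices to tabulate the positions which consist of an accumulated utility and at most three unsafe subproblems. There are polynomially many of them. □
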